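# Statistical inference for an ecological niche: does the choice of fractional Laplacian matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compare two stochastic partial differential equations (SPDEs) for a population that disperses in a bounded niche $\mathcal O\subset\mathbb R^d$ by Brownian motion and by Lévy flights of order $2s$. One uses the integral fractional Laplacian of Dipierro and Valdinoci. The other uses the spectral fractional Laplacian, which Baltazar-Larios, Delgado-Vences and Peralta put in its place to obtain explicit maximum likelihood estimators. We prove that the two laws are equivalent if and only if $d+4s<3$ and the smoothing exponent of the noise is less than $1/4$. We then find the bias of the spectral estimators on data from the integral model. In the plane, with $s=1/2$, the Gaussian limit for the flight rate $\beta$ is shifted by $(9\pi/4-3-6/\pi)\beta$ times the isoperimetric ratio of the niche. For smooth noise the estimators are not consistent.

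*AMS Subject Classification:* 60H15, 62M05, 60G30, 35R11.

## 1. Introduction

A model of animals that make long flights in a bounded habitat must say what happens to a flight that ends outside. In the model of Dipierro and Valdinoci (Ref. 10), the animal returns at once by a second flight. This leads to the integral fractional Laplacian with a nonlocal Neumann condition.

Baltazar-Larios, Delgado-Vences and Peralta (Ref. 4) added environmental noise and estimated the Brownian rate $\theta$ and the flight rate $\beta$ from $N$ Fourier modes observed on $[0,T]$. To diagonalize the equation, they replaced the integral operator by a spectral power of the Neumann Laplacian. At a flat boundary, this amounts to returning the animal by mirror reflection.

We ask whether this replacement has statistical consequences. Can one trajectory reveal how the animals return? If they return as in Ref. 10, what do the maximum likelihood estimators (MLEs) of Ref. 4 estimate?

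The answers depend on $d+4s$ and on the exponent $\gamma$ in the noise $(-\Delta)^{-\gamma}dW$. The two models have equivalent laws exactly when $d+4s<3$ and $\gamma<1/4$ (Theorem 1). For large $\gamma$ the replacement destroys consistency (Theorem 2). For small $\gamma$ it creates a bias proportional to $|\partial\mathcal O|/|\mathcal O|$, which reaches the size of the standard deviation when $d+4s=4$ (Theorem 3).

The equation of Ref. 4 has $d=2$ and $s=1/2$, so it lies exactly on this last threshold. In that case, for $\gamma<1/4$, we obtain

$$\sqrt N(\widehat\beta_{N,T}-\beta)\Rightarrow\mathcal N\Big(\Big(\frac{9\pi}4-3-\frac6\pi\Big)\frac{\beta\,|\partial\mathcal O|}{\sqrt{4\pi|\mathcal O|}},\ \frac{18\theta}T\Big).$$

The closest earlier result is the order condition of Huebner and Rozovskii (Ref. 15; see Ref. 14 for several parameters). In a diagonalizable equation of order two, it says that a term of order $2s$ can be detected in finite time if and only if $d+4s\ge2$. Our two operators do not commute, and they have the same symbol in the interior, so that condition does not apply to their difference. We show that it holds with $d$ replaced by $d-1$, and that there is a second obstruction at $\gamma=1/4$.

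Section 2 reviews related work and Section 3 introduces the models. Section 4 recalls the estimators and measures the difference between the two operators. Sections 5, 6 and 7 treat equivalence, consistency and asymptotic normality. The planar case is computed in Section 8, and Section 9 contains final remarks. Auxiliary results are in the appendices.

## 2. Bibliographical comments

The nonlocal Neumann condition is due to Dipierro, Ros-Oton and Valdinoci (Ref. 9). Abatangelo (Ref. 1) rewrote it as a kernel on $\mathcal O\times\mathcal O$, and we use the bounds for this kernel from Ref. 3. Different Neumann fractional Laplacians on a half-space are compared in Ref. 20, and reflection rules for Lévy flights are discussed in Ref. 13. For Dirichlet conditions, Frank and Geisinger (Ref. 11) showed that the eigenvalue sums of the integral and spectral operators differ by a surface term. Proposition 3(ii) below is in the same spirit.

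On the statistical side, Refs. 17 and 18 treat noncommuting operators on closed manifolds, with a correctly specified model. Refs. 2 and 21 show that diffusivity estimators are robust to lower-order perturbations satisfying suitable regularity conditions. Here the misspecified term is the one being estimated, and we determine the leading error exactly.

Hilbert–Schmidt criteria for the equivalence of Ornstein–Uhlenbeck (OU) processes are classical (see Ref. 23). Bolin and Kirchner (Ref. 6) found that, for Gaussian fields defined by differential operators, equivalence can depend on the boundary behaviour of the coefficients. We know of no earlier equivalence criterion or bias formula that compares two return rules for Lévy flights.

## 3. Stochastic model

Let $\mathcal O\subset\mathbb R^d$ be bounded, connected and smooth, and let $s\in(0,1)$. Write $\delta(x)=\operatorname{dist}(x,\partial\mathcal O)$. If $d=1$, then $|\partial\mathcal O|=2$. The notation $a\simeq b$ means $a/b\to1$, and $a\asymp b$ means $cb\le a\le Cb$.

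Let $A$ be the Neumann operator $-\Delta$ on the functions of mean zero in $L^2(\mathcal O)$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $h_k$. Weyl's law reads

$$N\simeq\omega_d|\mathcal O|\lambda_N^{d/2},\qquad \omega_d=(2\pi)^{-d}\,|\{|\xi|<1\}|.$$

For $r\in\mathbb R$, let $\mathcal D_r$ be the space with norm $\|A^rf\|$. For $0\le r\le1/2$ it consists of the functions of mean zero in $H^{2r}(\mathcal O)$.

Let $g_t$ be the heat kernel of $\mathbb R^d$ and $p_t$ the Neumann heat kernel of $\mathcal O$. The Lévy density is

$$\nu(z)=\frac s{\Gamma(1-s)}\int_0^\infty g_t(z)\frac{dt}{t^{1+s}}=c_{d,s}|z|^{-d-2s}.$$

The nonlocal Neumann condition extends a function $f$ to the points $z\notin\overline{\mathcal O}$ by

$$\tilde f(z)=\frac1{m(z)}\int_{\mathcal O}\nu(z-y)f(y)\,dy,\qquad m(z)=\int_{\mathcal O}\nu(z-y)\,dy .$$

The operator of Ref. 10 is $Bf=(-\Delta)^s\tilde f$ in $\mathcal O$, and that of Ref. 4 is $A^s$. Both have a quadratic form

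$$\frac12\iint_{\mathcal O\times\mathcal O}\big(\nu(x-y)+K(x,y)\big)\big(f(x)-f(y)\big)^2dx\,dy,$$

with the respective return kernels

$$K^{\rm int}(x,y)=\int_{\mathcal O^c}\frac{\nu(x-z)\nu(y-z)}{m(z)}dz,\qquad K^{\rm sp}(x,y)=\frac s{\Gamma(1-s)}\int_0^\infty\frac{p_t(x,y)-g_t(x-y)}{t^{1+s}}dt. \tag{3.1}$$

The form of $B$ is the minimum, over all extensions of $f$, of the Gagliardo energy on $\mathbb R^{2d}\setminus(\mathcal O^c)^2$. Choosing an $H^s$ extension gives

$$0\le B\le CA^s. \tag{3.2}$$

Fix $\sigma>0$ and $\gamma\ge0$, and let $w_k$ be independent Brownian motions. The deviation $u$ of the density from its constant mean solves

$$du+Lu\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k,\qquad u(0)=0 .$$

Here $\theta,\beta>0$, and $L=\theta A+\beta A^s$ in the *spectral model*, while $L=\theta A+\beta B$ (a form sum) in the *integral model*. In both cases $\theta A\le L\le CA$. The solution is defined, for $f\in\mathcal D_{-1/2}$, by

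$$\langle f,u(t)\rangle=\sigma\sum_j\lambda_j^{-\gamma}\int_0^t\langle e^{-(t-r)L}f,h_j\rangle\,dw_j(r). \tag{3.3}$$

This variable has variance at most $C\|A^{-1/2}f\|^2$. The modes $u_k=\langle h_k,u\rangle$ satisfy

$$du_k=-\langle Lh_k,u\rangle\,dt+\sigma\lambda_k^{-\gamma}dw_k. \tag{3.4}$$

We denote their joint Gaussian laws on $C([0,T])^{\mathbb N}$ by $\mathbb P^{\rm sp}_{\theta,\beta}$ and $\mathbb P^{\rm int}_{\theta,\beta}$.

Our main object is the difference $D=B-A^s$. Put $G=K^{\rm sp}-K^{\rm int}$ and

$$\rho=\delta(x)+\delta(y)+|x-y|,\qquad \overline G(x,y)=\rho^{-d-2s}\Big(1+\log\frac{\rho}{\min(\delta(x),\delta(y))}\Big).$$

Splitting into the regions $\rho\asymp2^l\delta(x)$, and using $\int_{\mathcal O\cap B(x,R)}\log_+^2(R/\delta)\le CR^d$, we find

$$\int_{\mathcal O}\overline G\rho^\alpha dy\le C\delta(x)^{\alpha-2s}\quad(0\le\alpha<2s),\qquad\int_{\mathcal O}\overline G^2dy\le C\delta(x)^{-d-4s}. \tag{3.5}$$

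**Lemma 1.**

(a) $|G|+\delta(x)|\nabla_xG|\le C\overline G$.

(b) $\int_{\mathcal O}G(x,y)\,dy=0$. If $f$ is Lipschitz, then $Df$ is the integrable function $\int_{\mathcal O}G(\cdot,y)f(y)\,dy$.

(c) If $0\le f\in C_c^\infty(\mathcal O)$ and $f\not\equiv0$, then $Bf$ and $Df$ are at most $-c\log(1/\delta)$ near $\partial\mathcal O$.

*Proof.* Proposition 2.1 of Ref. 3 states, in our notation, that $K^{\rm int}\asymp\overline G$. Differentiating (3.1) gives $\delta(x)|\nabla_xK^{\rm int}|\le CK^{\rm int}$.

The Neumann heat kernel satisfies $p_t\le Ct^{-d/2}e^{-c|x-y|^2/t}$ for $t\le1$, and $p_t\le C$ for $t\ge1$ (Ref. 8, Section 3.2). Hence, for all $t>0$,

$$|p_t-g_t|\le C|x-y|^{-d}e^{-c|x-y|^2/t}.$$

For fixed $y$, the function $p_t-g_t$, extended by zero to $t\le0$, solves the heat equation in $\mathbb R\times\mathcal O$. By the maximum principle, the same bound holds with $\delta(y)$ in place of $|x-y|$. Since $\rho\le4\max(\delta(y),|x-y|)$, these two bounds and the interior gradient estimate give

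$$|p_t-g_t|+\delta(x)|\nabla_x(p_t-g_t)|\le C\rho^{-d}e^{-c\rho^2/t}. \tag{3.6}$$

Integration in $t$ yields $|K^{\rm sp}|+\delta(x)|\nabla_xK^{\rm sp}|\le C\rho^{-d-2s}$, which proves (a).

Since $\int_{\mathcal O}p_t(x,y)\,dy=1$, both kernels in (3.1) have $y$-integral $\int_{\mathcal O^c}\nu(x-z)\,dz$. For Lipschitz $f$ and $\varphi$, symmetry gives

$$\langle Df,\varphi\rangle=\iint\varphi(x)G(x,y)\big(f(y)-f(x)\big)\,dy\,dx .$$

The integral converges absolutely, by (3.5) with $2s-1<\alpha\le1$. This proves (b).

Outside the support of $f$ we have $Bf=-\int(\nu+K^{\rm int})f$ and $Df=\int Gf$. So (c) follows from the lower bound for $K^{\rm int}$ and the upper bound for $|K^{\rm sp}|$. ∎

Part (b) expresses that both rules return every animal that leaves. This exact cancellation is what makes $D$ behave like an operator on the boundary.

## 4. Statistical inference

**Notation.** Throughout,

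$$\mu=\lambda_N^{1/2},\qquad q=d-1+2s,\qquad a=(s-\tfrac12)_+,\qquad \ell_k=\theta\lambda_k+\beta\lambda_k^s .$$

We write $D_{jk}=\langle Dh_j,h_k\rangle$ and $\xi_k=\langle Dh_k,u\rangle$, and we set

$$I_p=\sum_{k\le N}\lambda_k^{p+2\gamma}\int_0^Tu_k^2\,dt,\qquad J_p=\sum_{k\le N}\lambda_k^{p+2\gamma}\int_0^Tu_k\,du_k,$$

$$\mathcal J_p=\sum_{k\le N}\lambda_k^{p+\gamma}\int_0^Tu_k\,dw_k,\qquad R_p=\sum_{k\le N}\lambda_k^{p+2\gamma}\int_0^Tu_k\xi_k\,dt .$$

### 4.1. MLEs for $\theta$ and $\beta$

In the spectral model the $u_k$ are independent OU processes with rates $\ell_k$. The MLEs of Ref. 4, written for general $s$, are defined by

$$\mathbf I\begin{pmatrix}\widehat\theta_{N,T}\\ \widehat\beta_{N,T}\end{pmatrix}=-\begin{pmatrix}J_1\\J_s\end{pmatrix},\qquad \mathbf I=\begin{pmatrix}I_2&I_{1+s}\\I_{1+s}&I_{2s}\end{pmatrix}. \tag{4.1}$$

By Cauchy–Schwarz, $\mathbf I$ is almost surely invertible once $\lambda_N>\lambda_1$. If the data come from the integral model, then $\langle Lh_k,u\rangle=\ell_ku_k+\beta\xi_k$, and (3.4) gives

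$$\mathbf I\begin{pmatrix}\widehat\theta_{N,T}-\theta\\ \widehat\beta_{N,T}-\beta\end{pmatrix}=\beta\begin{pmatrix}R_1\\R_s\end{pmatrix}-\sigma\begin{pmatrix}\mathcal J_1\\ \mathcal J_s\end{pmatrix}. \tag{4.2}$$

### 4.2. The information carried by the boundary

We now estimate the matrix $(D_{jk})$. Take $\alpha=1$ if $s>1/2$. Otherwise take $\alpha<2s$, as close to $2s$ as needed. Define

$$\phi(r)=r^{\alpha-2s}\quad(r\le1),\qquad\phi(r)=r^{-d/2-2s}\quad(r\ge1).$$

Then $\min(1,r)^a\phi(r)$ is square integrable on $(0,\infty)$, and $\phi$ is integrable when $d+4s>2$.

**Lemma 2.** Pointwise in $\mathcal O$,

$$\sum_{k\le N}h_k^2\le C\mu^d,\qquad\sum_{k\le N}\big(|Dh_k|^2+\delta^2|\nabla Dh_k|^2\big)\le C\mu^{d+4s}\phi(\mu\delta)^2 .$$

*Proof.* Let $f$ be a unit vector in the span of $h_1,\dots,h_N$. Elliptic regularity and the Gagliardo–Nirenberg inequality give $|f|+\mu^{-1}|\nabla f|\le C\mu^{d/2}$. Hence $|f(x)-f(y)|\le C\mu^{d/2+\alpha}|x-y|^\alpha$.

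Both $G$ and $\nabla_xG$ have $y$-integral zero. The two bounds in (3.5) therefore yield

$$|Df|+\delta|\nabla Df|\le C\min\big(\mu^{d/2+\alpha}\delta^{\alpha-2s},\ \delta^{-d/2-2s}\big)=C\mu^{d/2+2s}\phi(\mu\delta).$$

Now take the supremum over $f$ at each point. ∎

Let $\mathbb H=\{x_d>0\}$, let $\mathbf e$ be its inner unit normal, and let $\bar y$ be the mirror image of $y$. The Neumann heat kernel of $\mathbb H$ is $p^{\mathbb H}_t(x,y)=g_t(x-y)+g_t(x-\bar y)$. Define $G_{\mathbb H}$ by (3.1), and put

$$\Pi(x,y)=\int_{|\xi|<1}\frac{e^{i\xi\cdot(x-y)}+e^{i\xi\cdot(x-\bar y)}}{(2\pi)^d}d\xi,$$

$$\Theta(r)=\int_{\mathbb H}G_{\mathbb H}(r\mathbf e,y)\Pi(r\mathbf e,y)\,dy,\qquad\kappa_{d,s}=\int_0^\infty\Theta(r)\,dr .$$

**Proposition 3.**

(i) For $N'\ge N$, we have $\sum_{k\le N}\sum_{j\le N'}D_{jk}^2\le C\mu^{d-1+4s}(\lambda_{N'}/\lambda_N)^a$.

If $d+4s>2$, then $0<\kappa_{d,s}<\infty$, and moreover:

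(ii) $\sum_{k\le N}|D_{kk}|\le C\mu^q$ and $\sum_{k\le N}D_{kk}\simeq\kappa_{d,s}|\partial\mathcal O|\,\mu^q$.

(iii) $\sum_{k\le N}\sum_{j\ge1}D_{jk}^2\ge c\mu^{d-1+4s}$ for large $N$.

*Proof.* (i) Let $W=\min(1,\mu\delta)^a$. By Lemma 2 and (A.1),

$$\sum_{k\le N}\|WDh_k\|^2\le C\mu^{d-1+4s}.$$

If $f$ is a unit vector in the span of $h_1,\dots,h_{N'}$, then (A.2) gives $\int_{\delta<\varepsilon}f^2\le C\min(1,\varepsilon\lambda_{N'}^{1/2})$. Since $2a<1$, it follows that $\|f/W\|^2\le C(\lambda_{N'}/\lambda_N)^a$. Finally,

$$\sum_{j\le N'}D_{jk}^2=\sup_f\langle WDh_k,f/W\rangle^2,$$

and (i) follows from Cauchy–Schwarz.

(ii) Put $\Pi_N(x,y)=\sum_{k\le N}h_k(x)h_k(y)$ and

$$\Theta_N(x)=\sum_{k\le N}h_k(x)Dh_k(x)=\int_{\mathcal O}G(x,y)\Pi_N(x,y)\,dy .$$

By Lemma 2,

$$|\Theta_N|\le\sum_{k\le N}|h_k\,Dh_k|\le C\mu^{d+2s}\phi(\mu\delta). \tag{4.3}$$

With (A.1), this proves the first claim.

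For the second claim, fix a boundary point. Choose coordinates in which it is the origin and the inner normal is $\mathbf e$, so that $\mu\mathcal O$ tends to $\mathbb H$. We identify the limits of the rescaled kernels at fixed $x,y\in\mathbb H$.

*The heat kernel.* We have $\mu^{-d}p_{t/\mu^2}(x/\mu,y/\mu)\to p^{\mathbb H}_t(x,y)$, which is the classical reflection approximation (Ref. 19). Indeed, by (3.6) the rescaled kernel differs from $g_t(x-y)$ by a uniformly bounded function that vanishes uniformly as $t\to0$. Schauder estimates give compactness, and uniqueness for the Neumann problem in $\mathbb H$ identifies the limit.

*The spectral projection.* It follows that the Laplace transforms of the positive measures

$$\mu^{-d}\sum_k\big(h_k(x/\mu)\pm h_k(y/\mu)\big)^2\,\mathrm{Dirac}_{\lambda_k/\mu^2}$$

converge. The limiting measures have no atoms, so the masses of $[0,1)$ and $[0,1]$ converge to the same value. By polarization, $\mu^{-d}\Pi_N(x/\mu,y/\mu)\to\Pi(x,y)$. The convergence is bounded, by Lemma 2.

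*The return kernels.* The kernel $G_\mu(x,y)=\mu^{-d-2s}G(x/\mu,y/\mu)$ is that of the domain $\mu\mathcal O$. It tends to $G_{\mathbb H}(x,y)$ by dominated convergence in (3.1). For $K^{\rm sp}$ the domination is (3.6). For $K^{\rm int}$, note that $\mu\mathcal O$ contains a fixed ball, so its function $m$ is at least $c(1+|z|)^{-d-2s}$.

The bounds (3.5) are invariant under dilations. They make $G_\mu(x,\cdot)$, extended by zero, tight and uniformly integrable, so it converges in $L^1(\mathbb R^d)$. Therefore

$$\mu^{-d-2s}\Theta_N(r\mathbf e/\mu)\to\Theta(r),\qquad|\Theta|\le C\phi .$$

We integrate $\Theta_N$ in normal coordinates near $\partial\mathcal O$, with $r=\mu\delta$, and use (4.3) for domination and for the rest of $\mathcal O$. For every $R\in(0,\infty]$ this gives

$$\mu^{-q}\int_{\delta<R/\mu}\Theta_N\,dx\longrightarrow|\partial\mathcal O|\int_0^R\Theta(r)\,dr. \tag{4.4}$$

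The case $R=\infty$ is (ii), once we know that $\kappa_{d,s}>0$. This is proved in Appendix B.

(iii) Choose a finite $R$ with $\int_0^R\Theta>0$. We may assume that the sum in (iii) is finite, and then it equals $\sum_{k\le N}\|Dh_k\|^2$. By (4.4) and Cauchy–Schwarz,

$$c\mu^{2q}\le\sum_{k\le N}\|Dh_k\|^2\int_{\delta<R/\mu}\Pi_N(x,x)\,dx\le C\mu^{d-1}\sum_{k\le N}\|Dh_k\|^2 .$$

Since $2q-(d-1)=d-1+4s$, the proof is complete. ∎

## 5. Equivalence and singularity of the models

We now decide when one trajectory reveals the return rule. The two models may have different rates, so the result also says whether a change of rates can disguise a change of rule.

**Theorem 1.** Let $d\ge1$, $s\in(0,1)$, $\gamma\ge0$ and $T>0$. The laws $\mathbb P^{\rm int}_{\theta,\beta}$ and $\mathbb P^{\rm sp}_{\theta',\beta'}$ are equivalent if and only if both of the following hold:

1. $d+4s<3$ and $\gamma<1/4$;
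2. $\theta=\theta'$, and either $\beta=\beta'$ or $d+4s<2$.

In all other cases they are mutually singular.

Write $\mathbb Q$ and $\mathbb P$ for these two laws, and $L$ and $L'$ for their operators. For a symmetric matrix $X$, put

$$V(X)=\sum_{j,k}\lambda_j^{2\gamma}\lambda_k^{-1-2\gamma}X_{jk}^2 .$$

The next lemma is a criterion of the classical type. We prove it because $L$ is given only as a form.

**Lemma 4.** $\mathbb P$ and $\mathbb Q$ are equivalent if $V(L-L')<\infty$, and singular otherwise.

*Proof.* By the Feldman–Hájek theorem (Ref. 5), two Gaussian measures are equivalent or singular. Let $X=L-L'$ and

$$V_N=\sum_{j,k\le N}\lambda_j^{2\gamma}X_{jk}^2\ \mathbb E_{\mathbb P}\int_0^Tu_k^2\,dt .$$

Since $\mathbb E_{\mathbb P}\int_0^Tu_k^2\,dt\asymp\lambda_k^{-1-2\gamma}$, the sequence $V_N$ is bounded if and only if $V(X)<\infty$.

Suppose that $V_N$ is bounded. Let $\mathbb Q_N$ be the law obtained by using the matrix $(L_{jk})_{j,k\le N}$ on the first $N$ modes and $L'$ on the others. By Girsanov's theorem in $\mathbb R^N$, the relative entropy of $\mathbb P$ with respect to $\mathbb Q_N$ is $V_N/(2\sigma^2)$.

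The Galerkin approximations of $e^{-tL}h_k$ converge in $L^2((0,T)\times\mathcal O)$. By (3.3), the finite-dimensional distributions of $\mathbb Q_N$ therefore converge to those of $\mathbb Q$. Relative entropy is lower semicontinuous, and it is the supremum of its values on finite-dimensional distributions. Thus $\mathbb P$ has finite entropy with respect to $\mathbb Q$, and the two laws are equivalent.

Conversely, suppose that they are equivalent. Let $\Phi_j=\sum_{k\le N}X_{jk}u_k$ and

$$S_N=\sum_{j\le N}\lambda_j^{2\gamma}\int_0^T\Phi_j\,\big(du_j+\langle Lh_j,u\rangle\,dt\big).$$

This is the limit in probability, under both laws, of the same quadratic polynomials in the observations.

Under $\mathbb Q$, the variable $S_N$ is the final value of a continuous martingale with bracket $\sigma^2\sum_{j\le N}\lambda_j^{2\gamma}\int_0^T\Phi_j^2\,dt$. This bracket has mean $\sigma^2V_N$ under $\mathbb P$, so it is $O(V_N)$ in probability under both laws. Hence $S_N=O(V_N^{1/2})$ in probability under $\mathbb Q$, and therefore under $\mathbb P$.

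Lemma A.1 now gives $\mathbb E_{\mathbb P}S_N\le CV_N^{1/2}$. But $\mathbb E_{\mathbb P}S_N=V_N$, by (3.4) and the independence of the modes. So $V_N$ is bounded. ∎

*Proof of Theorem 1.* If $X$ is symmetric, then

$$\sum_{j,k}\frac{X_{jk}^2}{\lambda_k}\le2\sum_{j\ge k}\frac{X_{jk}^2}{\lambda_k}\le2V(X).$$

By Kronecker's lemma,

$$V(X)<\infty\quad\Longrightarrow\quad\sum_{k\le N}\sum_jX_{jk}^2=o(\mu^2). \tag{5.1}$$

*Step 1: the rates.* We have $L-L'=\beta D+\operatorname{diag}(\epsilon_k)$, where $\epsilon_k=(\theta-\theta')\lambda_k+(\beta-\beta')\lambda_k^s$. If $V(L-L')<\infty$, then (5.1) and Proposition 3(i) give

$$\sum_{k\le N}\epsilon_k^2=o(\mu^2)+O(\mu^{d-1+4s}).$$

The left side has order $\mu^{d+4}$ if $\theta\ne\theta'$, and order $\mu^{d+4s}$ if $\theta=\theta'$ and $\beta\ne\beta'$. So condition 2 is necessary. Under condition 2, we have $V(\operatorname{diag}\epsilon_k)=\sum\epsilon_k^2/\lambda_k<\infty$. Since $V^{1/2}$ is a norm, it remains to show that $V(D)<\infty$ if and only if condition 1 holds.

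*Step 2: necessity of $d+4s<3$.* If $d+4s\ge3$, Proposition 3(iii) and (5.1) show that $V(D)=\infty$.

*Step 3: necessity of $\gamma<1/4$.* Suppose that $V(D)<\infty$ and $\gamma\ge1/4$. Take $f$ as in Lemma 1(c), and put $F=Df$. Then $\|A^\gamma F\|^2\le V(D)\|A^{\gamma+1/2}f\|^2<\infty$, so $F\in\mathcal D_{1/4}$.

Split $F$ into dyadic spectral pieces $F_l$, with $\lambda_k\asymp4^l$ in $F_l$. By (A.2) and Cauchy–Schwarz, for small $\varepsilon$,

$$\int_{\delta<\varepsilon}F^2\le C\Big(\sum_l\min(1,2^l\varepsilon)^{1/2}\|F_l\|\Big)^2\le C\varepsilon\log(1/\varepsilon)\,\|A^{1/4}F\|^2 .$$

By Lemma 1(c), the left side is at least $c\varepsilon\log^2(1/\varepsilon)$. This is a contradiction.

*Step 4: sufficiency.* Under condition 1 we have $s<1/2$ and $4\gamma<1$. So we can choose $\alpha$ such that $r^{-4\gamma}\phi(r)^2$ is integrable. Then (A.3), Lemma 2 and (A.1) give

$$\sum_{k\le N}\|A^\gamma Dh_k\|^2\le C\mu^{d-1+4s+4\gamma}.$$

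Summing over dyadic blocks, $V(D)\le C\sum_l2^{l(d+4s-3)}<\infty$. ∎

**Remark.** Both settings of Ref. 4 are singular: the planar equation, and the simulated case $d=1$, $s=1/2$, $\gamma=0$. The latter lies exactly on the threshold.

## 6. Consistency of the estimators

In the spectral model, the law of the estimators does not depend on $\gamma$, and they are consistent when $d+4s>2$ (see Ref. 14). In the integral model the value of $\gamma$ matters.

**Theorem 2.** Let the data have law $\mathbb P^{\rm int}_{\theta,\beta}$, let $T$ be fixed, and let $N\to\infty$.

(a) If $d+4s\ge3$ and $\gamma<(1-s)/2$, then $(\widehat\theta_{N,T},\widehat\beta_{N,T})\to(\theta,\beta)$ in probability.

(b) If $\gamma>3(d+2)/4$, then $(\widehat\theta_{N,T},\widehat\beta_{N,T})$ does not converge in probability to any point of $(0,\infty)^2$.

*Proof.* Part (a) follows from Theorem 3 below. For (b), we first show that

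$$|B\varphi|\le C\|\varphi\|_{C^2}(1+|\log\delta|) \tag{6.1}$$

whenever $\varphi\in C^2(\overline{\mathcal O})$ has zero normal derivative.

Normalize $\|\varphi\|_{C^2}=1$, and extend $\varphi$ to $C_c^2(\mathbb R^d)$ with comparable norm. Let $z\notin\overline{\mathcal O}$ be close to $\partial\mathcal O$, with nearest boundary point $z_0$. For $y\in\mathcal O$,

$$\varphi(y)-\varphi(z)=\nabla\varphi(z_0)\cdot(y-z)+O(|y-z|^2).$$

The vector $\nabla\varphi(z_0)$ is tangential. Hence the linear term, multiplied by $\nu(z-y)$, integrates to zero over a fixed half-ball centered at $z_0$ in the inner tangent half-space.

The symmetric difference of that half-space and $\mathcal O$ meets $B(z_0,r)$ in measure $O(r^{d+1})$, and $|y-z|\ge|y-z_0|/2$ on it. Since $2s<2$, we obtain $m(z)|\tilde\varphi(z)-\varphi(z)|\le C$. As $m(z)\ge c\delta(z)^{-2s}$ near the boundary, $|\tilde\varphi-\varphi|\le C\min(1,\delta^{2s})$ outside $\mathcal O$. Now (6.1) follows from

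$$B\varphi(x)=(-\Delta)^s\varphi(x)+\int_{\mathcal O^c}\nu(x-z)\big(\varphi(z)-\tilde\varphi(z)\big)\,dz .$$

Suppose that the estimators converge to a point of $(0,\infty)^2$. By (4.1) and Itô's formula,

$$\widehat\theta_{N,T}I_2+\widehat\beta_{N,T}I_{1+s}=-J_1\le\frac{\sigma^2T}2\sum_{k\le N}\lambda_k\le C\mu^{d+2}.$$

Thus $I_2=O(\mu^{d+2})$ in probability, and in mean by Lemma A.1. It follows that $\mathbb E\int_0^T\|A^ru\|^2dt<\infty$ for every $r<\gamma+1/2-d/4$. Our assumption on $\gamma$ allows us to take $r>2+d/2$. By (3.3),

$$\int_0^{T/2}\|A^re^{-tL}A^{-\gamma}\|^2_{HS}\,dt<\infty .$$

Let $f_0$ be a function as in Lemma 1(c) minus its mean, and put $F(t)=e^{-tL}f_0$. Then $F\in L^2(0,T/2;\mathcal D_r)$ and $F'\in L^2(0,T/2;\mathcal D_0)$. By the trace theorem (Ref. 16, Chapter 1, Theorem 3.1), $F$ is continuous in $\mathcal D_{r/2}$. This space embeds in the $C^2$ functions with zero normal derivative.

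The average $F_t=t^{-1}\int_0^tF$ belongs to $\mathcal D_r$, so

$$\beta BF_t=t^{-1}\big(f_0-F(t)\big)-\theta AF_t$$

is a bounded function. On the other hand, $\|F_t-f_0\|_{C^2}\to0$ as $t\to0$. For small $t$, (6.1) and Lemma 1(c) then give $BF_t\le-\frac c2\log(1/\delta)$ near $\partial\mathcal O$. This contradiction proves (b). ∎

## 7. Asymptotic normality and the boundary bias

We first state the result, and then prove the lemma on which it rests. Put

$$\Sigma=\begin{pmatrix}\frac d{d+2}&\frac d{d+2s}\\[2pt] \frac d{d+2s}&\frac d{d+4s-2}\end{pmatrix},\qquad\mathbf b=\frac{d+2s}{2d(1-s)(d+4s-3)}\begin{pmatrix}-(d+2)\\(3-2s)(d+4s-2)\end{pmatrix}.$$

**Theorem 3.** Let $0\le\gamma<(1-s)/2$ and $d+4s>3$. Let $N\to\infty$, with $T=T_N$ bounded away from zero. Under $\mathbb P^{\rm int}_{\theta,\beta}$,

$$\begin{pmatrix}\lambda_N^{1-s}(\widehat\theta_{N,T}-\theta)\\ \widehat\beta_{N,T}-\beta\end{pmatrix}=\frac{\beta\,\kappa_{d,s}\,|\partial\mathcal O|}{\omega_d\,|\mathcal O|\sqrt{\lambda_N}}\big(\mathbf b+o_P(1)\big)+\sqrt{\frac{2\theta\lambda_N^{1-2s}}{TN}}\ \zeta_N, \tag{7.1}$$

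where $\zeta_N\Rightarrow\mathcal N(0,\Sigma^{-1})$. If $d+4s=3$ and $T$ is fixed, then (7.1) holds without its first term.

The ratio of the first term to the second has order $\sqrt T\,N^{(d+4s-4)/(2d)}$. Since $\kappa_{d,s}>0$, the leading bias always raises the flight rate and lowers the Brownian rate.

All error terms in the proof are controlled by

$$Z_k=\sum_j\frac{D_{jk}^2}{\lambda_j}\Big(1+\Big(\frac{\lambda_k}{\lambda_j}\Big)^{2\gamma}\Big).$$

**Lemma 5.** Let $d+4s\ge3$ and $\gamma<(1-s)/2$. Then $\sum_{k\le N}Z_k=O(\mu^{q-\varepsilon})$ for some $\varepsilon>0$. Moreover, $\mathbb E\,\xi_k(t)^2\le C\lambda_k^{-2\gamma}Z_k$ for all $t$.

*Proof.* By Proposition 3(i) and symmetry, the sum of $D_{jk}^2$ over the block $\lambda_k\asymp4^n$, $\lambda_j\asymp4^l$ is at most $C2^{(d-1+4s)\min(n,l)+2a|n-l|}$. Summing over $l$ gives

$$\sum_{\lambda_k\asymp4^n}Z_k\le C(n+1)\big(2^{n(d-3+4s)}+2^{n(2a+4\gamma)}\big).$$

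We have $d-3+4s<q$ and $2a+4\gamma<\max(1,2-2s)\le q$. This proves the first claim.

By the Löwner–Heinz inequality, $\|A^rf\|\asymp\|L^rf\|$ for $|r|\le1/2$. Hence, for $f\in\mathcal D_{-1/2}$,

$$\mathbb E\langle f,u(t)\rangle^2\le C\int_0^\infty\|L^{-\gamma}e^{-rL}f\|^2dr\le C\|A^{1/2-\gamma}L^{-1}f\|^2 .$$

Insert $\theta L^{-1}=A^{-1}-\beta L^{-1}BA^{-1}$ and use (3.2). The result is

$$\|A^{1/2-\gamma}L^{-1}f\|\le C\|A^{-1/2-\gamma}f\|+C\|A^{s/2-1}f\|\le C\|A^{-1/2-\gamma}f\|,$$

because $2\gamma<1-s$. Taking $f=Dh_k$ proves the second claim. ∎

*Proof of Theorem 3.* All constants below are uniform in $T$.

*Step 1: splitting.* As in Ref. 7, we write $u_k=v_k+z_k$, where

$$v_k(t)=\sigma\lambda_k^{-\gamma}\int_0^te^{-\ell_k(t-r)}dw_k(r),\qquad z_k(t)=-\beta\int_0^te^{-\ell_k(t-r)}\xi_k(r)\,dr .$$

The $v_k$ are independent. The covariance operator of $v_k$ in $L^2(0,T)$ has norm at most $\sigma^2\lambda_k^{-2\gamma}\ell_k^{-2}$. A direct computation for $v_k$, and Young's inequality with Lemma 5 for $z_k$, give

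$$\lambda_k^{2\gamma}\,\mathbb E\int_0^Tv_k^2\,dt=\frac{\sigma^2T}{2\theta\lambda_k}\big(1+O(\lambda_k^{s-1})\big),\qquad\lambda_k^{2\gamma}\,\mathbb E\int_0^Tz_k^2\,dt\le\frac{CTZ_k}{\lambda_k^2}. \tag{7.2}$$

*Step 2: the matrix $\mathbf I$ and the martingales.* Put $n_N=\sigma^2TN/(2\theta\lambda_N)$ and $S=\operatorname{diag}(\lambda_N,\lambda_N^s)$. Let $p\in\{2s,1+s,2\}$, and define $I_p^v$ and $I_p^z$ by replacing $u$ with $v$ and $z$. By (7.2) and Weyl's law,

$$\mathbb EI_p^v\simeq\frac d{d+2p-2}\,n_N\lambda_N^p\asymp T\mu^{d+2p-2}\to\infty .$$

Lemma A.2 gives $\operatorname{Var}I_p^v\le CT\sum_{k\le N}\lambda_k^{2p-3}\le C\,\mathbb EI_p^v$. Lemma 5 gives $\mathbb EI_p^z\le CT(1+\mu^{q+2p-4})=o(\mathbb EI_p^v)$. Therefore $I_p/\mathbb EI_p^v\to1$ in probability.

The bracket of $(\mathcal J_1,\mathcal J_s)$ is $\mathbf I$. By the central limit theorem for continuous martingales,

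$$n_N^{-1}S^{-1}\mathbf IS^{-1}\to\Sigma\ \text{ in probability},\qquad n_N^{-1/2}S^{-1}\begin{pmatrix}\mathcal J_1\\ \mathcal J_s\end{pmatrix}\Rightarrow\mathcal N(0,\Sigma). \tag{7.3}$$

*Step 3: the terms $R_p$.* By (3.3),

$$\mathbb E[v_k(t)\xi_k(t)]=\sigma^2\lambda_k^{-2\gamma}\int_0^te^{-\ell_kr}\psi_k(r)\,dr,\qquad\psi_k(r)=\langle e^{-rL}Dh_k,h_k\rangle .$$

Since $Lh_k=\ell_kh_k+\beta Dh_k$, we have

$$\psi_k'=-\ell_k\psi_k-\beta\langle e^{-rL}Dh_k,Dh_k\rangle,\qquad\psi_k(0)=D_{kk}.$$

The last inner product is nonnegative, and its integral over $r>0$ is $\langle L^{-1}Dh_k,Dh_k\rangle\le Z_k/\theta$. Thus $|\psi_k(r)-e^{-\ell_kr}D_{kk}|\le CZ_k$, and

$$\mathbb E[v_k\xi_k]=D_{kk}\,\mathbb Ev_k^2+O(\lambda_k^{-1-2\gamma}Z_k).$$

Let $p\in\{1,s\}$. By (7.2) and Lemma 5, the contribution of the $z_k$ to $R_p$ has $L^1$ norm at most $CT\sum_{k\le N}\lambda_k^{p-1}Z_k$.

For the contribution of the $v_k$, apply Lemma A.2 in $L^2(0,T;\mathbb R^N)$ with $X=(\lambda_k^{p+\gamma}v_k)$ and $Y=(\lambda_k^\gamma\xi_k)$. The covariance of $X$ is block diagonal, so this contribution has variance at most

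$$CT\sum_{k\le N}\lambda_k^{2p-2}Z_k\le CT(1+\mu^{q+4p-4})=o(n_N\lambda_N^{2p}).$$

Altogether,

$$R_p=\frac{\sigma^2T}{2\theta}\sum_{k\le N}\lambda_k^{p-1}D_{kk}+O_P\Big(T\sum_{k\le N}\lambda_k^{p-1}\big(Z_k+\lambda_k^{s-1}|D_{kk}|\big)\Big)+o_P\big(n_N^{1/2}\lambda_N^p\big).$$

Put $q_p=q+2p-2$, so that $q_1=q$ and $q_s=d+4s-3$. We sum by parts, using Proposition 3(ii) and Lemma 5. If $q_p>0$, the first sum is $\simeq\kappa_{d,s}|\partial\mathcal O|(q/q_p)\mu^{q_p}$, and the second is $o(\mu^{q_p})$. If $q_p=0$, both are $O(\log\mu)$.

*Step 4: conclusion.* If $d+4s>3$, we have shown that

$$n_N^{-1}S^{-1}\begin{pmatrix}R_1\\R_s\end{pmatrix}=\frac{\kappa_{d,s}|\partial\mathcal O|\mu^q}N\left(\begin{pmatrix}1\\q/q_s\end{pmatrix}+o_P(1)\right)+o_P(n_N^{-1/2}).$$

Multiplication shows that $\Sigma\mathbf b=(1,q/q_s)^\top$. Insert this and (7.3) in (4.2), divide by $\lambda_N^s$, and use Weyl's law. This gives (7.1).

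If $d+4s=3$ and $T$ is fixed, then $q_p<d/2+2p-1$ for both values of $p$. Hence $R_p=o_P(n_N^{1/2}\lambda_N^p)$, and only the martingale term remains. ∎

**Remark.** With $D=0$, the proof gives (7.1) for the spectral model, without the first term. For $s=1/2$ the rate for $\beta$ is then $\sqrt{TN}$. The normalization $\sqrt TN^{1/d+1/2}$, stated in Ref. 4 for both parameters, is correct only for $\theta$.

## 8. The planar niche

Let $d=2$ and $s=1/2$. The isoperimetric ratio

$$\mathcal S=\frac{|\partial\mathcal O|}{\sqrt{4\pi|\mathcal O|}}\ge1$$

is known in ecology as Patton's index of habitat edge (Ref. 22).

**Theorem 4.** We have $\kappa_{2,1/2}=(3\pi^2-4\pi-8)/(32\pi^2)$. Put

$$c_*=\frac{9\pi}4-3-\frac6\pi\approx2.159 .$$

For $0\le\gamma<1/4$ and fixed $T$, under $\mathbb P^{\rm int}_{\theta,\beta}$,

$$\sqrt N\begin{pmatrix}\sqrt{\lambda_N}\,(\widehat\theta_{N,T}-\theta)\\ \widehat\beta_{N,T}-\beta\end{pmatrix}\Rightarrow\mathcal N\left(c_*\beta\,\mathcal S\begin{pmatrix}-1\\1\end{pmatrix},\ \frac{2\theta}T\begin{pmatrix}18&-12\\-12&9\end{pmatrix}\right).$$

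If $N,T\to\infty$, then $\sqrt N(\widehat\beta_{N,T}-\beta)\to c_*\beta\,\mathcal S$ in probability.

Thus a longer observation time does not improve the rate $N^{-1/2}$. For fixed $T$, the corrected estimator $\widehat\beta_{N,T}/(1+c_*\mathcal S/\sqrt N)$ has the centered limit $\mathcal N(0,18\theta/T)$, the same as the MLE in the spectral model.

*Proof.* Here $\mathbf b=(-6,6)^\top$, $\omega_2=1/(4\pi)$ and $\lambda_N\simeq4\pi N/|\mathcal O|$. Theorem 3 gives both limits with $c_*=24\pi\kappa_{2,1/2}$. It remains to compute $\kappa_{2,1/2}$.

We have $\nu(z)=(2\pi)^{-1}|z|^{-3}$. As in Appendix B, the operator with kernel $G_{\mathbb H}$ is $(\pi x_2)^{-1}(M-M^2)$, where

$$Mf(x)=\pi x_2\int_{\mathbb H}\nu(x-\bar y)f(y)\,dy .$$

*Step 1: the action of $M$ on plane waves.* Let $f_u(y)=\cos y_1\,\cos(y_2\sinh u)$. Let $X$ have the logistic density $\frac12\frac d{dv}\tanh(v/2)$. We claim that

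$$Mf_u=\mathbb E\,f_{u+X}. \tag{8.1}$$

Two standard representations of the Bessel function $K_1$ give

$$\pi\int_{\mathbb R}\nu(z_1,r)\cos z_1\,dz_1=\frac{K_1(r)}r=\int_1^\infty\sqrt{t^2-1}\,e^{-rt}dt .$$

Consequently,

$$Mf_u(x)=x_2\cos x_1\int_1^\infty\frac{t\sqrt{t^2-1}}{t^2+\sinh^2u}\,e^{-tx_2}dt .$$

On the other hand, write $\mathbb Ee^{ir\sinh(u+X)}$ as an integral in $v=u+X$, and shift the contour to $\operatorname{Im}v=\pi/2$. Since $\operatorname{Re}\tanh(v/2+i\pi/4)=\tanh v$, we get

$$\begin{aligned}\mathbb E\cos(r\sinh(u+X))&=\frac12\int_{\mathbb R}e^{-r\cosh v}\tanh'(v-u)\,dv\\&=\frac r2\int_0^\infty e^{-r\cosh v}\sinh v\,\big[\tanh(v-u)+\tanh(v+u)\big]dv .\end{aligned}$$

The square bracket equals $\sinh2v/(\cosh^2v+\sinh^2u)$. The substitution $t=\cosh v$ now proves (8.1).

*Step 2: reduction to one integral.* For a frequency $\xi$, write $\xi_2=|\xi_1|\sinh u$. Let $X'$ be an independent copy of $X$, and put

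$$b_1=|\xi_1|\sinh(u+X),\qquad b_2=|\xi_1|\sinh(u+X+X').$$

Since $M$ commutes with dilations, (8.1) gives

$$\Theta(r)=\frac1{2\pi^3r}\int_{|\xi|<1}\cos(\xi_2r)\ \mathbb E[\cos b_1r-\cos b_2r]\,d\xi .$$

Multiply by $e^{-\varepsilon r}$ and integrate, using

$$\int_0^\infty e^{-\varepsilon r}(\cos br-\cos b'r)\frac{dr}r=\frac12\log\frac{\varepsilon^2+b'^2}{\varepsilon^2+b^2}. \tag{8.2}$$

The right side is bounded in modulus by $|\log|b'/b||$, so we may let $\varepsilon\to0$. If $\xi$ is uniform on the disc, then $u$ is a random variable $U$ with density $1/(\pi\cosh u)$. Using $\sinh^2(u+v)-\sinh^2u=\sinh v\,\sinh(2u+v)$, we obtain

$$4\pi^2\kappa_{2,1/2}=\mathbb E\log\left|\frac{\sinh(X+X')\,\sinh(2U+X+X')}{\sinh X\,\sinh(2U+X)}\right|,$$

with $U$, $X$ and $X'$ independent.

The product formula for $\sinh$ and (8.2) give, as an Abel limit,

$$\log\Big|\frac{\sinh y'}{\sinh y}\Big|=\int_0^\infty(\cos\tau y-\cos\tau y')\coth\frac{\pi\tau}2\,\frac{d\tau}\tau .$$

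With $t=\pi\tau$, the characteristic functions of $X$ and $2U$ are $\chi=t/\sinh t$ and $1/\cosh t$. Hence

$$4\pi^2\kappa_{2,1/2}=\int_0^\infty(\chi-\chi^2)\Big(1+\frac1{\cosh t}\Big)\coth\frac t2\,\frac{dt}t=\int_0^\infty(1-\chi)\Big(\frac2{\cosh t-1}-\frac1{\cosh t}\Big)dt .$$

*Step 3: evaluation.* We have

$$\frac{2(1-\chi)}{\cosh t-1}=\chi+\frac d{dt}\,\frac{t-\sinh t}{\cosh t-1},\qquad\int_0^\infty\chi\,dt=\frac{\pi^2}4,\qquad\int_0^\infty\frac{1-\chi}{\cosh t}\,dt=\frac\pi2-\frac{\pi^2}8 .$$

The derivative integrates to $-1$. Therefore $4\pi^2\kappa_{2,1/2}=3\pi^2/8-\pi/2-1$. ∎

## 9. Concluding remarks

For fixed $T$ and $\gamma<\min(1/4,(1-s)/2)$, replacing the integral operator by the spectral one has the following effects.

| Range | The two laws | Spectral MLEs on data from the integral model |
|---|---|---|
| $d+4s<3$ | equivalent | same rates of convergence, when consistent |
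| $3\le d+4s<4$ | singular | same Gaussian limit |
| $d+4s=4$ | singular | shifted Gaussian limit |
| $d+4s>4$ | singular | the bias, of order $N^{-1/d}$ for $\beta$, dominates |

Theorem 1 covers all values of the parameters, but the results on the estimators do not. We do not claim that the bounds on $\gamma$ in Theorems 2 and 3 are sharp, and the value at which consistency is lost remains open. Also, when $T\to\infty$, a correction valid at the scale $(TN)^{-1/2}$ would require a quantitative remainder in Proposition 3(ii).

## Appendix A. Some useful results

**Lemma A.1.** A family of Gaussian polynomials of degree at most two, or of their $L^2$ limits, that is bounded in probability is bounded in $L^2$.

*Proof.* Hypercontractivity (Ref. 5, Chapter 5) gives $\|Y\|_4\le C\|Y\|_2$ for such variables. The Paley–Zygmund inequality then bounds the probability of $|Y|\ge\|Y\|_2/2$ from below by a universal constant. ∎

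**Lemma A.2.** Let $X$ and $Y$ be centered, jointly Gaussian elements of a Hilbert space, and let $C_X$ be the covariance operator of $X$. Then $\operatorname{Var}\langle X,Y\rangle\le2\,\mathbb E\langle C_XY,Y\rangle$.

*Proof.* Write $X=\mathsf a\,\eta$ and $Y=\mathsf b\,\eta$, with $\eta$ a white noise. The variance is at most $2\|\mathsf a^*\mathsf b\|_{HS}^2$, which equals the right side. ∎

We also use three standard inequalities. For decreasing $\psi\ge0$, the bound $|\{\delta<\varepsilon\}|\le C\varepsilon$ gives

$$\int_{\mathcal O}\psi(\mu\delta)\,dx\le\frac C\mu\int_0^\infty\psi(r)\,dr. \tag{A.1}$$

The trace inequality on the level sets of $\delta$ gives

$$\int_{\delta<\varepsilon}f^2\,dx\le C\varepsilon\|f\|\,\|f\|_{H^1}. \tag{A.2}$$

For $0\le\gamma<1/2$,

$$\|F\|_{H^{2\gamma}}^2\le C\int_{\mathcal O}\delta^{-4\gamma}\big(F^2+\delta^2|\nabla F|^2\big)dx. \tag{A.3}$$

To see (A.3), split the Gagliardo seminorm. The pairs with $|x-y|\ge\frac12\max(\delta(x),\delta(y))$ give the first term. For the other pairs, integrate $\nabla F$ along the segment from $x$ to $y$, on which $\delta\asymp\delta(x)$.

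## Appendix B. Positivity of the boundary constant

We prove that $\kappa_{d,s}>0$ when $d+4s>2$. All integrals without limits are over $\mathbb H$. Put

$$m_{\mathbb H}(x)=\int\nu(x-\bar y)\,dy=c\,x_d^{-2s},\qquad Mf(x)=\frac1{m_{\mathbb H}(x)}\int\nu(x-\bar y)f(y)\,dy .$$

By (3.1), the operator with kernel $G_{\mathbb H}$ is $D_{\mathbb H}=m_{\mathbb H}(M-M^2)$. So mirror reflection is one step of the Markov kernel $M$, and the rule of Ref. 10 is two steps. As limits of the rescaled kernels, the half-space kernels satisfy the bounds of Section 3.

*Step 1: reduction to a quadratic form.* We have

$$p_2^{\mathbb H}(x,y)=\int_0^\infty4\tau e^{-2\tau^2}\,\tau^d\,\Pi(\tau x,\tau y)\,d\tau .$$

By scaling, $\kappa_{d,s}$ is therefore a positive multiple of

$$\int_0^\infty dr\int G_{\mathbb H}(r\mathbf e,y)\,p_2^{\mathbb H}(r\mathbf e,y)\,dy .$$

Put $f_w=p_1^{\mathbb H}(\cdot,w)$. By the semigroup property and invariance under tangential translations, the last expression equals

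$$\int_0^\infty dr\int f_w(r\mathbf e)\,D_{\mathbb H}f_w(r\mathbf e)\,dw=\int_0^\infty\langle f_{t\mathbf e},D_{\mathbb H}f_{t\mathbf e}\rangle\,dt .$$

Fubini's theorem applies because $\int f_w(x)\,dw=1$ and, as in Lemma 2, $|D_{\mathbb H}f_w(x)|\le C\phi(x_d)$. It thus suffices to show that $\langle f,D_{\mathbb H}f\rangle>0$ for $f=f_w$.

*Step 2: reflection positivity.* The kernel $\nu(x-\bar y)$ is positive semidefinite on $\mathbb H$. This is well known (see Ref. 12), and we recall the reason.

By scaling, $\nu$ is a positive multiple of $\int_0^\infty\tau^sY_\tau\,d\tau$, where $Y_\tau$ is the kernel of $(\tau-\Delta)^{-1}$. The tangential Fourier transform of $Y_\tau(x-\bar y)$ is $e^{-\omega x_d}e^{-\omega y_d}/(2\omega)$, with $\omega=(\tau+|\xi'|^2)^{1/2}$. This is a positive kernel of rank one.

Let $\|\cdot\|_m$ be the norm of $L^2(m_{\mathbb H}\,dx)$, and put

$$\mathcal E(f)=\frac12\iint\nu(x-\bar y)\big(f(x)-f(y)\big)^2dx\,dy .$$

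Expanding the square and using positivity, we obtain

$$\mathcal E(\varphi)\le\|\varphi\|_m^2. \tag{B.1}$$

*Step 3: conclusion.* Let $f=f_w$ and $\varphi=f-Mf$. Then $\mathcal E(f)<\infty$, and Jensen's inequality gives $\|\varphi\|_m^2\le2\mathcal E(f)$. By symmetry, the bilinear form satisfies $\mathcal E(f,\varphi)=\|\varphi\|_m^2$.

The form of $K^{\rm sp}$ is $\mathcal E(f)$. The form of $K^{\rm int}$ is the integral, against $m_{\mathbb H}(z)\,dz$, of the variance of $f$ under $M(z,\cdot)$. It therefore equals $2\mathcal E(f)-\|\varphi\|_m^2$. By (B.1),

$$\langle f,D_{\mathbb H}f\rangle=\mathcal E(f)-\|\varphi\|_m^2\ \ge\ \mathcal E(f)-2\mathcal E(f,\varphi)+\mathcal E(\varphi)=\mathcal E(Mf).$$

Finally, $0<Mf(x)\le Cx_d^{-d}$. So $Mf$ is not constant, and $\mathcal E(Mf)>0$. ∎
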